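# A Counting Proof of Identifiability from Extrapolation in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

If two generative models extrapolate to the same distributions, must they have the same layers? For two-layer linear models under stretching, Besserve, Sun, Janzing and Schölkopf answer yes, up to one scale factor. We give a simpler proof, which lists the extrapolations in a table and compares two columns. It needs no group representation, no matching of interventions and no averaging. It gives the full result for diagonal models. For convolutional models it covers strictly more kernels than the original argument, which divides by a mean that can vanish. Some restriction is unavoidable, because the convolutional statement is false as printed. We give a counterexample and determine exactly the true models for which the statement holds.

## 1 Introduction

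The output distribution of a layered generative model rarely determines its layers, since a change in one layer can be undone in the next. Besserve et al. (2021), henceforth BSJS, therefore study a weaker requirement, *equivalence*: the fitted and true models should produce the same set of distributions when a group of interventions acts on the first layer. Their main identifiability result says that, for the stretching group, equivalence determines both layers up to a scalar. It is their Prop. 2 for convolutional models and their Prop. 7 for diagonal models.

Here, **we derive this result from the fact that stretching shows every frequency the same list of values**. Two frequencies can then carry different scale factors only if that list is invariant under a rotation of the complex plane.

This proves their Prop. 7 as stated. Their Prop. 2 cannot be proved as stated, as Example 1 shows. The short argument proves it whenever there is no rotational symmetry, which includes every case where the original argument is valid (Prop. 1). A separate, longer argument decides all remaining cases (Prop. 2).

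**Appendix.** Proofs are in App. A, and the counting proof is App. A.1. App. B compares it with the original proof and discusses other readings of the definitions. No result of BSJS is assumed.

**Related Work.** The models, the definitions and the target statement are due to BSJS. Their averaging argument is the only earlier proof we know of, and it also rests on transitivity of the action. Recovering relative gains from sensors that see the same histogram is an old idea in image calibration (Horn and Woodham 1979), and we apply it with frequencies as sensors. Tracing non-identifiability to symmetries of a distribution is also an established method (Xi and Bloem-Reddy 2023; Wu 2026). Yi et al. (2026) relate identifiability to extrapolation for models with observed attributes.

Generic ratios come from Besserve et al. (2018), who unify criteria of Janzing et al. (2010) and Shajarisales et al. (2015). Our treatment of the exceptional kernels uses a subgroup correspondence familiar from bijective 1-cocycles and braces (Cedó et al. 2014). We prove the part we need.

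## 2 Equivalence in Convolutional Models

### 2.1 Sign Flips: an Example with Four Frequencies

We begin with the obstruction. Describe each layer by its Fourier coefficients at frequencies $1,2,3,4$. Layers compose by entrywise product, and stretching multiplies the frequency index modulo 5. Throughout the paper, products and quotients of vectors are entrywise.

**Example 1 (Sign flips).** Let $\alpha=(1,1,-1,-1)$ and $\beta=(1,-1,1,-1)$. Take the true and fitted layers
$$(\widehat k_1^*,\widehat k_2^*)=(\alpha,\mathbf 1),\qquad(\widehat k_1,\widehat k_2)=(\beta,\alpha\beta).$$
Both products equal $\alpha$. Stretching by 2 maps $\alpha\mapsto\beta\mapsto-\alpha\mapsto-\beta\mapsto\alpha$, and multiplication by $\alpha\beta$ exchanges $\alpha$ and $\beta$. Both models therefore extrapolate to the set $\{\pm\alpha,\pm\beta\}$. Yet $\beta$ is not a multiple of $\alpha$.

Give each layer the coefficient 1 at frequency zero and extend it evenly to negative frequencies. The results are real invertible kernels on nine pixels, so the example belongs to the following model.

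### 2.2 Solutions and Extrapolated Classes

**Model 1 (Two convolutions).** Let $d$ be prime. On a circle of $2d-1$ pixels, let $\boldsymbol Z$ be a unit impulse whose position has law $\pi$, where the discrete Fourier transform $\widehat\pi$ has no zero. For real invertible kernels $k_1,k_2$, the output is the circular convolution
$$\boldsymbol X=k_2\circledast k_1\circledast\boldsymbol Z .$$

The stretching group $\mathcal S$ is $\{1,\dots,d-1\}$ under multiplication modulo $d$. As in the proof of BSJS, it acts on Fourier coefficients:
$$(g\cdot\widehat k)(\pm u)=\widehat k\big(\pm(gu\bmod d)\big),\qquad 0\le u\le d-1 .$$
Writing $g^{-1}$ in place of $g$ would only relabel the interventions.

**Definition 1.** Fix a true pair $(k_1^*,k_2^*)$. A *solution* is a pair $(k_1,k_2)$ with the same output law. Its *extrapolated class* is the set of output laws of $(g\cdot k_1,k_2)$ for $g\in\mathcal S$. A solution is *$\mathcal S$-equivalent* if this class equals that of the true pair.

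Prop. 2 of BSJS asserts the following for every true pair.

> **(★)** A solution is $\mathcal S$-equivalent if and only if, for some nonzero $\lambda\in\mathbb C$,
> $$\widehat k_1(u)=\lambda^{-1}\widehat k_1^*(u),\qquad\widehat k_2(u)=\lambda\,\widehat k_2^*(u)\qquad\text{for all }u>0 .$$

### 2.3 Counting Replaces Averaging

On the positive frequencies, write
$$x=\widehat k_1,\qquad x^*=\widehat k_1^*,\qquad w=\widehat k_2/\widehat k_2^* .$$
By invertibility, these vectors have no zero entry. Call $\zeta\in\mathbb C$ a *symmetry* of $x^*$ if $\zeta x^*$ is a rearrangement of $x^*$.

**Proposition 1.** *In Model 1, the "if" part of (★) always holds. Conversely, for an $\mathcal S$-equivalent solution, each ratio $w(u)/w(1)$ is a symmetry of $x^*$. Hence (★) holds whenever 1 is the only symmetry of $x^*$.*

A symmetry preserves the sum of the entries, so **(★) holds whenever $\sum_u x^*(u)\ne0$**. This is the case reached by the argument of BSJS. Prop. 1 also covers vectors with zero sum, such as $(1,2,3,-6)$.

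A symmetry also preserves the product of the entries, so $\zeta^{d-1}=1$. Thus $|w|$ is constant for *every* true pair, and equivalence always determines both power spectra at nonzero frequencies up to scale.

**Example 2 (Binary masks).** Fourier inversion gives
$$2\operatorname{Re}\sum_{u>0}x^*(u)=(2d-1)\,k_1^*(0)-\sum_m k_1^*(m).$$
If $k_1^*$ takes values in $\{0,1\}$, the right side vanishes only when $k_1^*$ is constant, which invertibility excludes. So (★) holds for all invertible binary masks. These include the eye generator of BSJS with two unit pixels.

### 2.4 Characterization of the Exceptions

Not every symmetry produces a counterexample. Fix a generator $\gamma$ of the cyclic group $\mathcal S$, put $s_j=x^*(\gamma^j)$ for $j\ge0$, and let $n$ be the least period of $s$.

**Definition 2.** The kernel $k_1^*$ is *exceptional* if there are a prime $p\mid n$, with $4\mid n$ in case $p=2$, a primitive $p$-th root of unity $\zeta$, and an integer $m$ not divisible by $p$, such that
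$$s_{j+n/p}=\zeta^{m^j}s_j\qquad\text{for all }j\ge0 .$$

**Proposition 2.** *In Model 1, (★) holds for the true pair if and only if $k_1^*$ is not exceptional.*

Example 1 is the case $n=4$, $p=2$. By Prop. 2, no proof of (★) can cover a larger set of true models.

## 3 How the Argument Extends to Learned Solutions

### 3.1 Positive Diagonal Layers

BSJS analyze learning in a model with positive coefficients, where no exception arises.

**Model 2.** Let $\boldsymbol X=\operatorname{diag}(a)\operatorname{diag}(b)\boldsymbol Z$ with $a,b\in(0,\infty)^{d-1}$. The coordinates of $\boldsymbol Z$ are independent and positive, with $\mathbb E Z_u^2=1$. Stretching acts by $(g\cdot b)(u)=b(gu\bmod d)$.

**Proposition 3.** *In Model 2, a solution $(a,b)$ is $\mathcal S$-equivalent to $(a^*,b^*)$ if and only if $(a,b)=(\lambda a^*,\lambda^{-1}b^*)$ for some $\lambda>0$.*

This is Prop. 7 of BSJS. Here it is enough to look at the largest value each frequency sees.

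### 3.2 Genericity of Balanced Solutions

Let $P,Q$ be the squared moduli of the first and second layer's coefficients. Let $\langle\cdot\rangle$ denote the mean over $u=1,\dots,d-1$. With $g$ uniform on $\mathcal S$, the *generic ratio* is
$$\rho=\frac{\langle PQ\rangle}{\mathbb E_g\langle(g\cdot P)\,Q\rangle},$$
and a solution is *generic* when $\rho=1$.

BSJS approximate the outcome of stochastic gradient descent by the *balanced solution* $a=b=\sqrt c$, where $c=a^*b^*$. We take this solution as given and make no claim about the dynamics. The next statement contains their ratio formula (in their Props. 4 and 5) and their Prop. 6.

**Proposition 4.**

1. *In both models, $\rho=\langle PQ\rangle/(\langle P\rangle\langle Q\rangle)$. Every $\mathcal S$-equivalent solution has the same ratio as the true pair, even for exceptional kernels.*
2. *In Model 2, the balanced solution is $\mathcal S$-equivalent exactly when $a^*/b^*$ is constant, and generic exactly when $c$ is constant.*
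3. *Let the entries of $a^*$ and $b^*$ come from two independent i.i.d. sequences with non-constant laws and finite means. As $d\to\infty$, the balanced solution almost surely satisfies*
$$\rho\longrightarrow\mathbb E[c_1^2]/\mathbb E[c_1]^2\in(1,\infty].$$

**Conclusion.** Identifiability from stretching follows from comparing the values seen at two frequencies. It always holds for positive diagonal layers, and it fails for convolutions exactly at the exceptional kernels. Those failures concern phases only, so they do not affect the generic ratio.

# Technical appendix

## A Proofs

For a vector $y$ indexed by $1,\dots,d-1$, write $O(y)=\{g\cdot y:g\in\mathcal S\}$ for its orbit.

### A.1 Proof of Proposition 1

We have $\mathbb E\widehat{\boldsymbol X}=\widehat k_2\widehat k_1\widehat\pi$, and $\widehat\pi$ has no zero. So two pairs have the same output law exactly when their products $\widehat k_2\widehat k_1$ agree. In particular, a solution satisfies $wx=x^*$. Stretching fixes frequency zero, and negative frequencies follow by conjugation. A solution is therefore $\mathcal S$-equivalent exactly when
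$$w\,O(x)=O(x^*).\tag{1}$$
This holds if $w$ is constant.

Conversely, assume (1). Write the distinct vectors of an orbit as the rows of a table. Stretching by $u$ permutes the rows and moves column $u$ to position 1, so all columns contain the same multiset of numbers. Call it $C$ for $O(x)$ and $C^*$ for $O(x^*)$. Columns $u$ and 1 of (1) give
$$w(u)\,C=C^*=w(1)\,C .$$
Multiplication by $w(u)/w(1)$ thus preserves $C^*$, and hence the multiset of all entries in the table of $x^*$. Each row of that table is a rearrangement of $x^*$, so $w(u)/w(1)$ is a symmetry of $x^*$. If the only symmetry is 1, take $\lambda=w(1)$. ∎

### A.2 Proof of Proposition 2

Identify vectors with $(d-1)$-periodic sequences through $u=\gamma^j$. Stretching by $\gamma$ becomes the shift $(Ty)_j=y_{j+1}$, and $O:=O(s)$ has $n$ elements.

Put $v=1/w$. Every nowhere-zero $v$ arises from a solution: extend it by 1 at frequency zero and by conjugation at negative frequencies, and take $(\widehat k_1,\widehat k_2)=(v\widehat k_1^*,\widehat k_2^*/v)$. By (1), statement (★) fails exactly when
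$$O(vs)=vO\quad\text{for some non-constant, nowhere-zero }v.\tag{2}$$

**Exceptional kernels satisfy (2).** Put $\ell=n/p$ and $\kappa_j=\zeta^{m^j}$, so that $T^\ell s=\kappa s$ and $T\kappa=\kappa^m$. Since $\kappa=T^\ell s/s$ has period $n$, we have $m^n\equiv1\pmod p$. Fermat's little theorem gives $m^\ell\equiv m^{p\ell}\equiv1$, so $T^\ell\kappa=\kappa$. Hence
$$T^{j+t\ell}s=\kappa^{tm^j}\,T^js\qquad(j,t\ge0).$$
As $m$ is invertible modulo $p$, it follows that $\kappa O=O$.

If $m\not\equiv1\pmod p$, then $v=\kappa$ is non-constant, and $O(vs)=O(T^\ell s)=O=vO$.

If $m\equiv1\pmod p$, then $\kappa$ is the constant $\zeta$. Choose $\varepsilon=\pm1$ with $p\nmid1+\varepsilon\ell$. For odd $p$ this is possible because the two candidates sum to 2. For $p=2$ it is possible because $\ell$ is even. The non-constant sequence $v_j=\zeta^{\varepsilon j}$ has period $p\mid d-1$ and satisfies
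$$T^j(vs)=\zeta^{\varepsilon j}\,v\,T^js,\qquad T^\ell(vs)=\zeta^{1+\varepsilon\ell}\,vs .$$
The first identity gives $O(vs)\subseteq vO$. The second shows that $O(vs)$ is stable under multiplication by every $p$-th root of unity. The first then gives the reverse inclusion.

**Only exceptional kernels satisfy (2).** Assume (2). Let $K$ be the abelian group of nowhere-zero sequences $\kappa$ with $\kappa O=O$. Since $\kappa s\in O$, this group is finite and its elements have period $n$. It is stable under $T$. Shifting (2) gives $(Tv)O=vO$, so
$$Tv/v\in K\setminus\{1\}.\tag{3}$$

Let $H$ be any $T$-stable subgroup of $K$. The set $\{j\in\mathbb Z/n\mathbb Z:T^js\in Hs\}$ has $|H|$ elements. It is closed under addition, because $T^is=\kappa s$ and $T^js=\kappa's$ imply $T^{i+j}s=(T^i\kappa')\kappa s$. It is therefore the subgroup of order $|H|$, which gives
$$|H|\text{ divides }n,\qquad Hs=\{T^{t\ell}s:t\ge0\}\quad\text{with }\ell=n/|H|.\tag{4}$$

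Let $p$ be the largest prime factor of $|K|$. The subgroup $\{\kappa\in K:\kappa^p=1\}$ is nontrivial and $T$-stable. Choose a minimal nontrivial $T$-stable subgroup $H$ inside it, and define $\ell$ by (4).

The order $|H|$ is a power of $p$, and $(T^\ell)^{|H|}=T^n$ is the identity on $H$. So the cycles of $T^\ell$ on $H$ have lengths that are powers of $p$, and the number of fixed points is divisible by $p$. The fixed points form a $T$-stable subgroup, which is thus nontrivial. By minimality, $T^\ell$ fixes all of $H$.

Write $T^\ell s=\kappa s$ with $\kappa\in H$. Then $T^{t\ell}s=\kappa^ts$, so $\kappa$ generates $H$ by (4). Hence $|H|=p$ and $\ell=n/p$. Stability under $T$ gives $T\kappa=\kappa^m$ with $p\nmid m$. Thus $\kappa_j=\zeta^{m^j}$, where $\zeta=\kappa_0$ is a primitive $p$-th root of unity.

It remains to exclude $p=2$ with $\ell$ odd. In that case $\kappa=-1$, and $|K|$ is a power of 2 dividing $n=2\ell$, so $K=\{\pm1\}$. By (3), $Tv=-v$, and therefore $T^\ell(vs)=(-v)(-s)=vs$. This gives $|O(vs)|\le\ell<n=|vO|$, contradicting (2). ∎

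### A.3 Proof of Proposition 3

Since $\mathbb E X_u^2=a_u^2b_u^2$, the output law determines the positive vector $ab$, and conversely. Put $w=a/a^*$. A solution satisfies $wb=b^*$, and equivalence means $wO(b)=O(b^*)$. A constant $w$ satisfies this. Conversely, taking the largest $u$-th coordinate on each side gives
$$w(u)\max b=\max b^*,$$
so $w$ is constant. ∎

### A.4 Proof of Proposition 4

1. For fixed $u$, the index $gu$ is uniform, so $\mathbb E_gP(gu)=\langle P\rangle$. This gives the formula. For an equivalent solution, $|w|$ is constant by Sec. 2.3 and Prop. 3. Thus $P$ and $Q$ are constant multiples of their true values, and the constants cancel in $\rho$.

2. For the balanced solution, $a/a^*=\sqrt{b^*/a^*}$, so Prop. 3 gives the first claim. The second follows from
$$\rho=\frac{\langle c^2\rangle}{\langle c\rangle^2}=1+\frac{\langle(c-\langle c\rangle)^2\rangle}{\langle c\rangle^2}.$$

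3. Apply the strong law of large numbers for nonnegative variables to $\langle c^2\rangle$ and $\langle c\rangle$. The limit exceeds 1 unless $c_1=a_1^*b_1^*$ is almost surely constant. In that case $a_1^*$ would be both a function of $b_1^*$ and independent of it. It would then be constant, contrary to assumption. ∎

## B Additional remarks

### B.1 Comparison with the averaging proof

After passing to Fourier coefficients, the proof of BSJS has four steps:

1. Use cyclicity of $\mathcal S$ to represent stretching by powers of a block permutation matrix.
2. Choose a permutation of $\mathcal S$ that matches the two families of extrapolations. When different interventions give the same law, this needs an orbit–stabilizer argument, which is left implicit.
3. Average the matrices to obtain $\langle x\rangle\,w=\langle x^*\rangle\mathbf 1$.
4. Divide by $\langle x\rangle$.

By step 3, the division is legitimate exactly when $\langle x^*\rangle\ne0$. In Example 1, the averaged identity reads $0=0$.

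App. A.1 replaces all four steps by a comparison of two columns. The comparison uses only that the group can move any frequency to any other, so it applies to every finite transitive group of permutations. Cyclicity is needed only for Prop. 2, which has no counterpart in BSJS and is not used in our other proofs.

### B.2 Other readings of the definitions

**Stretching pixels.** BSJS also describe stretching as a permutation of pixel indices. On $2d-1$ pixels this differs from the action on frequencies used in their proof, but (★) fails under this reading too. Let $d=3$, write $\delta_m$ for the unit impulse at $m$, and take $k_1^*=k_2^*=\delta_0$. Let $k_1=3\delta_0+\delta_1+\delta_2$, which is invertible because $|\widehat k_1|\ge1$, and let $k_2$ be its convolution inverse. Pixel stretching fixes both first layers, so both extrapolated classes consist of the law of $\boldsymbol Z$ alone. However, $\widehat k_1(1)\ne\widehat k_1(2)$, while $\widehat k_1^*$ is constant.

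**Labeled interventions.** One could strengthen Definition 1 by requiring the two models to agree under each individual $g$. Statement (★) then holds without exception, because evaluating at frequency 1 gives
$$w(1)\,x(g)=x^*(g)=w(g)\,x(g)\qquad\text{for all }g\in\mathcal S .$$
The exceptions of Prop. 2 arise only because an extrapolated class does not record which intervention produced each distribution.
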